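\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Design-Dependent Limits for Treatment Effect Estimation\\ with Heterogeneous Hidden Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
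\maketitle

\begin{abstract}
We study the regression $\bY=\bA^T\bX+\bB^T\bZ+\sum_{j=1}^p\bC_j^TX_j\bZ+\bE$, in which $m$ responses depend on $p$ covariates, $K$ hidden confounders and their interactions. Jiang and Ning (2022) estimated $\bA$ with a squared error per response of order $1/n$ plus an approximation error that does not decrease with $n$. We determine how far this bound can be improved for every bounded, nondegenerate covariate distribution, when $p$ and $K$ are fixed, the confounders are pervasive, fourth moments are bounded and the noise is homoscedastic. The approximation error is unavoidable exactly when the covariates lie on two affine subspaces, one through the origin, whose dimensions sum to $p-1$. A $0/1$ treatment is the simplest case. In general, reaching an error $\epsilon^2$ sufficiently below the approximation error takes a sample of order $\epsilon^{-2}+1/\kappa(m\epsilon^2)$, where $\kappa$ is a truncated mean squared distance from the covariates to such a pair of subspaces. One estimator attains this without knowing the covariate distribution. We also treat balanced multi-arm designs in which finitely many units receive a mixture of two arms, and the confounders have bounded densities. There, uniform consistency as $n,m\to\infty$ is possible if and only if these units contain $K+1$ edge-disjoint spanning trees on the arms. For a binary treatment, $K+1$ units at intermediate doses suffice and $K$ do not.
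\end{abstract}

\section{Introduction}

A study with many responses carries information about its own hidden confounders, because a confounder that acts on many responses leaves a low-rank pattern in their covariance. Surrogate variable analysis \citep{leek} uses this pattern to adjust estimated treatment effects.

In the additive model the pattern does not determine the effects. Existing methods supplement it with negative controls \citep{gagnon}, with sparsity of the effects \citep{wang,zhou}, or with near orthogonality of the effects and the loadings \citep{bing,bing2}. \citet{zheng} bound the bias instead. Their starting model lets the loadings vary with the treatment, and places the bias at each treatment level in the column space of the loadings at that level.

\citet{jn} let the hidden variables interact with the covariates, through the model
\begin{equation}\label{eq:model}
\bY=\bA^T\bX+\bB^T\bZ+\sum_{j=1}^p\bC_j^TX_j\bZ+\bE .
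\end{equation}
Here $\bY\in\RR^m$ and $\bX\in\RR^p$ are observed, $\bZ\in\RR^K$ is hidden and may depend on $\bX$, and $\bE$ is noise. They project out the row space of $\bD$, where $\bD^T=(\bB^T,\bC_1^T,\dots,\bC_p^T)$, and obtain from $n$ independent observations an estimator with
\begin{equation}\label{eq:jn}
\frac1m\|\hat\bA-\bA\|_F^2=\mathcal O_p\Big(\frac1n+\frac{K\eta}{m}\Big),\qquad \eta=\frac{\|\bD\bA^T\|_F^2}{Km}.
\end{equation}
The second term is an approximation error. It is of constant order when the effects are aligned with the loadings. Their motivating example is a binary treatment, but their Assumption~2 requires the variables $X_j$ and $X_jX_k$ to be linearly independent, which fails whenever a covariate is coded $0/1$. We know of no lower bound for model \eqref{eq:model}, and of no theory for it that covers discrete treatments.

We show that the room for improvement in \eqref{eq:jn} is determined by the geometry of the covariates. Call $F\subset\RR^p$ a \emph{split set} if
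\[
F=F_0\cup F_1,\qquad F_0,F_1\text{ nonempty affine subspaces},\qquad 0\in F_0,\qquad \dim F_0+\dim F_1=p-1 .
\]
For $p=1$ a split set consists of the origin and one further dose. For $p=2$ it consists of a point and a line. Define
\begin{equation}\label{eq:kappa}
\kappa(t)=\inf_{F\text{ split}}\EE\big[1\wedge t\dist^2(\bX,F)\big],\qquad t>0.
\end{equation}
For fixed $p$ and $K$, bounded covariates and the other conditions of Section~\ref{sec:theory}, we prove the following.
\begin{enumerate}
\item The matrix $\bA$ fails to be identified exactly when $\bX$ is supported on a split set. For such designs \eqref{eq:jn} is the minimax rate. For every other fixed covariate distribution the minimax rate is $1/n$.
\item Below the approximation error, the sample size needed for error $\epsilon^2$ is of order $\epsilon^{-2}+1/\kappa(m\epsilon^2)$. The constants are uniform over the covariate distribution and over $m$, so this describes the whole transition between the two cases. For instance, varying the doses of a binary treatment by order $m^{-1/2}$ is necessary and sufficient for the parametric rate.
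\item A bounded number of suitably placed units can make $\bA$ consistently estimable as $n,m\to\infty$. For multi-arm designs and confounders with bounded densities, the exact condition is a packing of $K+1$ spanning trees.
\end{enumerate}

Several ingredients have precedents. Identification through covariate-dependent covariances goes back to \citet{rigobon} and \citet{lewbel}. Our first stage is the residual principal component step of \citet{bing}. Our second stage projects out unit-specific coefficients, as in \citet{chamberlain}, with a least squares criterion of the kind used in instrumented principal components \citep{kelly}. The link between tree packings and the rank of rigidity matrices is due to \citet{tay} and \citet{whiteley}. Our contribution is the characterization above, with matching bounds that stay valid arbitrarily close to the unidentified designs.

Section~\ref{sec:method} describes the estimator and Section~\ref{sec:theory} states the main results. Section~\ref{sec:bridge} treats fixed multi-arm designs, and Section~\ref{sec:examples} works out examples. All proofs are in the appendix.

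\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $M^+$ for the pseudoinverse and $\otimes$ for the Kronecker product. For any vector $x$, let $\tilde x=(1,x^T)^T$. The standard bases of $\RR^p$ and $\RR^K$ are $e_1,\dots,e_p$ and $f_1,\dots,f_K$, and $e_0=0$, $f_0=0$. We put $r=(p+1)K$ and let $P_{\bD}$ be the orthogonal projection onto the row space of $\bD$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $p$, $K$, the constant $L$ of Section~\ref{sec:theory} and, where one is specified, a failure probability $\delta$. The same holds for the constants implicit in $\asymp$.

\section{Estimation via Covariate-Specific Projections}\label{sec:method}

Model \eqref{eq:model} can be written as $\bY=\bA^T\bX+\bD^T(\tilde\bX\otimes\bZ)+\bE$. Given $\bX=x$, the hidden variables therefore act only within the $K$-dimensional space
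\[
\mathcal V(x)=\bD^T(\tilde x\otimes\RR^K).
\]
Projecting out the row space of $\bD$ removes $r$ dimensions from each response, although removing $\mathcal V(x)$ would be enough.

To see how much the remaining directions can reveal, take $T\in\RR^{(p+1)\times p}$ with first row $\ell^T$. Define the quadratic map $q_T:\RR^p\to\RR^p$ by
\begin{equation}\label{eq:q}
q_T(x)=(-x,\ I_p)\,Tx,\qquad\text{so that}\qquad Tx-(\ell^Tx)\,\tilde x=\binom{0}{q_T(x)} .
\end{equation}
For $u\in\RR^K$, consider the substitution
\begin{equation}\label{eq:sub}
\bA^Tx\ \longmapsto\ \bA^Tx+\bD^T(Tx\otimes u),\qquad \bZ\ \longmapsto\ \bZ-(\ell^T\bX)\,u .
\end{equation}
It changes $\bY$ by $\bD^T\{\binom{0}{q_T(\bX)}\otimes u\}$. Thus $\bA$ can be moved almost invisibly in any direction $T$ for which $q_T(\bX)$ is usually small. We will show that these are the only hard directions.

Algorithm~\ref{alg} uses one half of the sample to estimate the row space of $\bD$ and the part of $\bA$ orthogonal to it. It uses the other half to estimate the part inside the row space, by minimizing the distances from the responses to the fitted affine spaces $\bA^Tx+\mathcal V(x)$.

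\begin{algorithm}[ht]
\caption{Two-stage estimator of $\bA$}\label{alg}
\textbf{Require:} data $(\bY_i,\bX_i)_{i=1}^n$, rank $K$, and the bounds $L$ and $\rho$ of Section~\ref{sec:theory}.

1. Split the units into two halves $\mathcal I_1$ and $\mathcal I_2$.

2. On $\mathcal I_1$, regress $\bY$ on $\bX$ to obtain $\hat\bA_{\rm ols}$. Let $\hat U\in\RR^{m\times r}$ hold the leading $r$ eigenvectors of the second moment matrix of the residuals, and put $\hat P=\hat U\hat U^T$.

3. For $i\in\mathcal I_2$ put $y_i=m^{-1/2}\hat U^T\bY_i$. Let $(\hat a,\hat G)$ minimize, up to an additive error $1/m$,
\[
\sum_{i\in\mathcal I_2}\min_{z\in\RR^K}\big\|y_i-a\bX_i-G(\tilde\bX_i\otimes z)\big\|^2
\]
over $\mathcal A=\{(a,G)\in\RR^{r\times p}\times\RR^{r\times r}:\ \|a\|_F\le L\rho,\ \|G\|_{op}\vee\|G^{-1}\|_{op}\le L\}$.

4. Return $\hat\bA^T=(I_m-\hat P)\hat\bA_{\rm ols}^T+\sqrt m\,\hat U\hat a$.
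\end{algorithm}

Step 3 is not convex, but it has only $r(p+r)$ variables. For fixed $p$, $K$ and $L$ it can be solved on a grid whose size is polynomial in $n$, $m$ and $\max_i\|y_i\|$.

\section{Theoretical Results}\label{sec:theory}

Fix $p$, $K$ and a constant $L\ge L_0(p,K)$. Here $L_0\ge K+4$ is large enough for the Gaussian models in our lower bounds, and the balanced design of Section~\ref{sec:bridge}, to satisfy the conditions below. Let $\rho\in[0,L]$, and let $\mu$ be the law of $\bX$. Both may vary with $n$ and $m$.

\begin{assumption}\label{a1}
$\|\bX\|\le L$ almost surely, and $\EE(\tilde\bX\tilde\bX^T)\succeq L^{-1}I_{p+1}$.
\end{assumption}

\begin{assumption}\label{a2}
Almost surely, $\Cov(\bZ\mid\bX)\succeq L^{-1}I_K$ and $\EE(\|\bZ\|^4\mid\bX)\le(2L)^4$. The noise $\bE$ is centered and independent of $(\bX,\bZ)$, and $\EE(u^T\bE)^4\le L^4$ for all unit vectors $u$. Moreover, $\Cov(\bE)=\sigma^2I_m$ for an unknown $\sigma$.
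\end{assumption}

\begin{assumption}\label{a3}
We have $m>r$, the eigenvalues of $\bD\bD^T$ lie in $[m/L,Lm]$, and
\[
\|\bA\|_F^2\le Lm,\qquad K\eta/m=m^{-2}\|\bD\bA^T\|_F^2\le\rho^2 .
\]
\end{assumption}

Assumption~\ref{a1} allows discrete, continuous and mixed covariates. Assumption~\ref{a2} lets the mean and covariance of $\bZ$ depend on $\bX$ in any way, within the stated bounds. Assumption~\ref{a3} is the usual pervasiveness condition, and $\rho^2$ bounds the approximation error in \eqref{eq:jn}. The last inequality holds automatically for $\rho=L$. Unlike \citet{jn}, we keep $K$ fixed and $\bX$ bounded.

For $\mu$ satisfying Assumption~\ref{a1}, let $\mathcal P(\mu,\rho)$ be the class of models \eqref{eq:model} with $\bX\sim\mu$ that satisfy Assumptions~\ref{a2} and~\ref{a3}.

We begin with identification. Let $\mathcal X=\operatorname{supp}(\mu)\cup\{0\}$. The origin is included because \eqref{eq:model} has no intercept. Choose a decomposition into nonzero subspaces
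\[
\RR^{p+1}=V_0\oplus\dots\oplus V_s,\qquad \{\tilde x:x\in\mathcal X\}\subset V_0\cup\dots\cup V_s,\qquad \tilde e_0\in V_0,
\]
with $s$ as large as possible, and let $Q_0,\dots,Q_s$ be the associated projections. In the language of matroids \citep{oxley}, the $V_j$ are spanned by the connected components of the vectors $\tilde x$.

\begin{theorem}\label{thm:id}
Let $\mu$ satisfy Assumption~\ref{a1}. Consider all models \eqref{eq:model} in which $\bD$ has rank $r$, $\Cov(\bZ\mid\bX)$ is finite and positive definite, and $\bE$ is centered, independent of $(\bX,\bZ)$ and has covariance proportional to $I_m$. The matrices $\bA'$ compatible with the law of $(\bX,\bY)$ are exactly those given by
\[
\bA'^Tx=\bA^Tx+\sum_{j=1}^s\bD^T(Q_j\tilde x\otimes u_j),\qquad u_1,\dots,u_s\in\RR^K .
\]
They form an affine space of dimension $sK$. A contrast $\bA^Tv$ is identified if and only if $\tilde v\in V_0$. The matrix $\bA$ is identified if and only if $\mu$ is not supported on a split set.
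\end{theorem}

Thus at most $pK$ linear functionals of $\bA$ are unidentified, whereas projecting out the row space of $\bD$ discards $p(p+1)K$ of them.

The next theorem is the finite-sample version. It applies to each contrast $\bA^Tv$, such as the effect of one treatment. For a unit vector $v\in\RR^p$ and a real number $n>0$, define the modulus
\begin{equation}\label{eq:omega}
\omega_n(v)=\max\Big\{\|Tv\|:\ \|T\|_F\le\rho\wedge1,\quad \EE\big[1\wedge m\|q_T(\bX)\|^2\big]\le 1/n\Big\}.
\end{equation}
It is a modulus of continuity in the spirit of \citet{donoho}, taken along the substitutions \eqref{eq:sub}.

\begin{theorem}\label{thm:rate}
Let $\mu$ satisfy Assumption~\ref{a1}.
\begin{enumerate}
\item[(a)] For every $n\ge1$, every unit vector $v$ and every estimator $\hat\bA$,
\[
\sup_{\mathcal P(\mu,\rho)}\PP\Big(\frac1m\|(\hat\bA-\bA)^Tv\|^2\ge c\Big\{\frac1n+\omega_{8n}(v)^2\Big\}\Big)\ge\frac14 .
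\]
This holds even if $\mu$ and $\bD$ are known, $\bE\sim N(0,I_m)$, and $\bZ\mid\bX\sim N(\psi^T\bX,I_K)$ for some matrix $\psi$.
\item[(b)] Let $\delta\in(0,1)$ and $n\ge C$. Under every model in $\mathcal P(\mu,\rho)$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\frac1m\|(\hat\bA-\bA)^Tv\|^2\le C\Big\{\frac1n+\omega_{cn}(v)^2\Big\}\qquad\text{for all unit vectors }v.
\]
\item[(c)] If $n\le m$, part (b) holds without the condition $\Cov(\bE)=\sigma^2I_m$.
\end{enumerate}
\end{theorem}

The bounds match up to constant factors in the error and in the sample size. Hence unknown loadings and nonlinear confounding cost only constant factors, however weakly the design identifies $\bA$. Part (c) covers heteroscedastic and correlated noise whose covariance has bounded operator norm. We do not determine the rate for such noise when $n\gg m$.

The difficulty in (b) is one of scale. The total signal that separates two candidate values of $a$ can be as small as $1/m$, while the criterion in Step 3 fluctuates by $\sqrt n/m$. We therefore bound the fluctuations in each direction relative to the signal in that direction, allowing for the signal to be carried by very few units.

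For the loss in \eqref{eq:jn}, the answer can be expressed through the geometric quantity \eqref{eq:kappa}. Let $N(\epsilon)$ be the least $n\ge1$ for which some estimator satisfies $m^{-1}\|\hat\bA-\bA\|_F^2\le\epsilon^2$ with probability at least $0.9$ throughout $\mathcal P(\mu,\rho)$.

\begin{theorem}\label{thm:N}
There are constants $c$ and $C$ such that, for every $\mu$ satisfying Assumption~\ref{a1}, every $m>r$ and every $\epsilon>0$,
\[
N(\epsilon)\asymp
\begin{cases}
\dfrac1{\epsilon^2}+\dfrac1{\kappa(m\epsilon^2)},& \epsilon\le c\rho,\\[3mm]
\dfrac1{\epsilon^2},& C\rho\le\epsilon\le1,
\end{cases}
\]
where $1/0=\infty$. Algorithm~\ref{alg} attains these sample sizes.
\end{theorem}

If $\mu$ is supported on a split set, then $\kappa\equiv0$ and the minimax squared error is of order $1/n+\rho^2$. This is the rate \eqref{eq:jn}.

For any other fixed $\mu$ we have $\kappa(t)\ge c_\mu(1\wedge t)$ with $c_\mu>0$, by Lemma~\ref{lem:geom}, and the minimax rate is $1/n$. This includes every fixed bounded design that satisfies Assumption~2 of \citet{jn}, since that assumption forbids $q_T(\bX)=0$ almost surely for $T\neq0$.

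\section{Extension to Fixed Designs with Bridging Units}\label{sec:bridge}

Theorem~\ref{thm:N} suggests that a few units away from the split sets are enough when $m$ is large. We now count them exactly.

Consider a fixed design with $p+1$ arms $e_0,\dots,e_p$, each containing the same number of units. Add $b$ \emph{bridging units}, the $i$th of which receives a mixture of two distinct arms,
\[
x_i=(1-t_i)e_{j_i}+t_ie_{k_i},\qquad 0<t_i<1 .
\]
Let $\mathcal G$ be the multigraph on $\{0,\dots,p\}$ with edges $\{j_i,k_i\}$, and let $n$ be the total number of units. The bridging units and $\rho>0$ stay fixed as $n$ and $m$ vary, and the constants for this design may depend on them.

Let $\mathcal P_{\mathcal G}$ be the class of models with independent units that satisfy Assumptions~\ref{a2} and~\ref{a3}, and in which $\bZ$ given $\bX$ has a density bounded by $L$. In Algorithm~\ref{alg}, we put half of each arm, rounded down, in $\mathcal I_1$ and all other units in $\mathcal I_2$.

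\begin{theorem}\label{thm:trees}
\begin{enumerate}
\item[(a)] Suppose that $\mathcal G$ contains $K+1$ edge-disjoint spanning trees. For $\delta\in(0,1)$ and $n\ge C$, under every model in $\mathcal P_{\mathcal G}$, Algorithm~\ref{alg} satisfies
\[
\frac1m\|\hat\bA-\bA\|_F^2\le C\Big(\frac1n+\frac1m\Big)
\]
with probability at least $1-\delta$. This rate is minimax optimal.
\item[(b)] Otherwise, for all $n$, all $m>r$ and every estimator,
\[
\sup_{\mathcal P_{\mathcal G}}\PP\Big(\frac1m\|\hat\bA-\bA\|_F^2\ge c\Big)\ge c .
\]
\item[(c)] For $p=1$, the condition in (a) is $b\ge K+1$. If $b\le K$, the bound in (b) holds even over the models with $\bZ\mid X\sim N(X\psi,I_K)$, $\psi\in\RR^K$.
\end{enumerate}
\end{theorem}

Thus $p(K+1)$ well-placed units remove an error of constant order. With fewer bridging units, no number of ordinary units or responses does so.

The proof of (b) lets $\Cov(\bZ\mid\bX)$ differ between arms, whereas \citet{jn} take it to be constant. Part (c) shows that the threshold for a binary treatment is the same under their restriction. For $p\ge2$ we do not claim necessity under that restriction.

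\section{Examples}\label{sec:examples}

\textit{Categorical treatments.} If $\bX$ takes the values $e_0,\dots,e_p$, then $s=p$. No nonzero contrast is identified, and \eqref{eq:jn} is the minimax rate. The case $p=1$ is the motivating example of \citet{jn}.

\medskip\noindent
\textit{A binary treatment and one covariate.} Let $X_1\in\{0,1\}$, and let $X_2$ take at least two values in each arm. The support contains four points of which no three are collinear, so a point and a line cannot cover it. The minimax rate is therefore $1/n$, although $X_1^2=X_1$. The covariates in the data analysis of \citet{jn}, gender and brain pH, are of this type. By contrast, if $X_2$ is a dose that vanishes whenever $X_1=0$, the support lies in $\{0\}\cup\{x_1=1\}$. Then $\bA$ is not identified, even if the dose is continuous among the treated.

\medskip\noindent
\textit{Small variation in the dose.} Let $X$ be a fair $0/1$ variable plus an independent uniform variable on $[-h,h]$, where $0<h\le1/4$. Then $X$ is within $h$ of $\{0,1\}$. Its density is at most $1/(4h)$, so it is within $h/2$ of any two given points with probability at most $1/2$. Hence $\kappa(t)\asymp1\wedge th^2$, and for $\epsilon\le c\rho$,
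\[
N(\epsilon)\asymp\frac1{\epsilon^2}\Big(1+\frac1{mh^2}\Big).
\]
The parametric sample size suffices exactly when $h$ is at least of order $m^{-1/2}$.

\medskip\noindent
\textit{A rare third dose.} Let $X=1/2$ with probability $\pi\le1/3$, and let $X$ be a fair $0/1$ variable otherwise. Every split set is at distance at least $1/4$ from $1/2$ or from $1$. Hence $\kappa(t)\asymp\pi(1\wedge t)$, and for $\epsilon\le c\rho$,
\[
N(\epsilon)\asymp\frac1{\epsilon^2}\Big(1+\frac1{m\pi}\Big)+\frac1\pi .
\]
When $\pi=h^2$, this design and the previous one have comparable mean squared distances to the split sets. Their sample complexities can still differ by an unbounded factor, which is why \eqref{eq:kappa} must be truncated.

\appendix

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

\begin{proof}
Let $\mathcal T$ be the space of matrices $T$ with $q_T(\bX)=0$ almost surely. Put $\bar T=(0,T)\in\RR^{(p+1)\times(p+1)}$, so that $\bar T\tilde x=Tx$. By \eqref{eq:q} and continuity, $T\in\mathcal T$ if and only if $\tilde x$ is an eigenvector of $\bar T$ for every $x\in\mathcal X$.

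These vectors span $\RR^{p+1}$, so each $V_j$ is spanned by those that it contains. If $T\in\mathcal T$, grouping them by eigenvalue splits $V_j$ into a direct sum. By maximality of $s$ there is only one group, so $\bar T$ is scalar on $V_j$. The scalar on $V_0$ is zero because $\bar T\tilde e_0=0$. The converse is immediate, and hence
\begin{equation}\label{eq:T}
\{\bar T:T\in\mathcal T\}=\operatorname{span}(Q_1,\dots,Q_s).
\end{equation}
For $T\in\mathcal T$, the substitution \eqref{eq:sub} changes neither $\bY$ nor $\Cov(\bZ\mid\bX)$. So every $\bA'$ in the statement is compatible with the observed law.

Conversely, suppose that a model with coefficient $\bA'$ gives the same law. Since $m>K$, the smallest eigenvalue of $\Cov(\bY\mid\bX=x)$ is $\sigma^2$, and the range of $\Cov(\bY\mid\bX=x)-\sigma^2I_m$ is $\mathcal V(x)$. The two models therefore have the same $\mathcal V(x)$ for almost every $x$. Comparing conditional means gives $(\bA'-\bA)^Tx\in\mathcal V(x)$ for almost every $x$. Such $x$ span $\RR^p$, so we can write
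\[
(\bA'-\bA)^Tx=\bD^T\sum_{k=1}^KT_kx\otimes f_k .
\]
As $\bD^T$ is injective, $T_kx$ is a multiple of $\tilde x$ for almost every $x$. Thus $T_k\in\mathcal T$, and \eqref{eq:T} gives the stated form. The dimension is $sK$ because $\bD^T$ is injective and the $Q_j$ are linearly independent. The contrast $\bA'^Tv$ is constant over this set exactly when $Q_j\tilde v=0$ for all $j\ge1$.

Finally, if $s\ge1$, then $\{x:\tilde x\in V_0\}\cup\{x:\tilde x\in V_1\oplus\dots\oplus V_s\}$ is a split set containing $\mathcal X$. If a split set $F_0\cup F_1$ contains $\mathcal X$, the spans of $\{\tilde x:x\in F_0\}$ and $\{\tilde x:x\in F_1\}$ have total dimension $p+1$ and together span $\RR^{p+1}$. Their sum is then direct, so $s\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We repeatedly use the inequality $1\wedge(\lambda t)\ge(1\wedge\lambda)(1\wedge t)$ for $\lambda,t\ge0$.

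\begin{proof}[Proof of (a)]
Fix $\bD$ with $\bD\bD^T=mI_r$. Let $\bE\sim N(0,I_m)$ and $\bW\sim N(0,I_K)$ be independent of each other and of $\bX$. It suffices to prove the bound for each of the two terms.

Let $T$ attain $\omega_{8n}(v)$. The first model has $\bA=0$ and $\bZ=\bW$. The second is obtained from it by \eqref{eq:sub} with $u=f_1$. It has $\|\bA\|_F^2=m\|T\|_F^2$ and $\|\bD\bA^T\|_F=m\|T\|_F$, and $|\ell^T\bX|\le L$. So both models belong to $\mathcal P(\mu,\rho)$. Their values of $m^{-1/2}\bA^Tv$ are $\omega_{8n}(v)$ apart.

Given $\bX=x$, the two responses are Gaussian with a common covariance matrix that dominates $I_m$. Their means are $\sqrt m\|q_T(x)\|$ apart. Their Hellinger affinity is therefore at least
\begin{equation}\label{eq:aff}
\exp\{-m\|q_T(x)\|^2/8\}\ge1-\big(1\wedge m\|q_T(x)\|^2\big).
\end{equation}
The affinity of the two samples is at least $(1-\frac1{8n})^n\ge7/8$. Their total variation distance is thus at most $\{1-(7/8)^2\}^{1/2}<1/2$. By Le Cam's two-point argument, under one of the models every estimator has $m^{-1/2}\|(\hat\bA-\bA)^Tv\|\ge\omega_{8n}(v)/2$ with probability at least $1/4$.

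For the term $1/n$, take $\bZ=\bW$ and $\bA=v\theta^T$. Give $\theta$ the centered isotropic Gaussian prior on $\ker\bD$ with variance $1/(nL^2)$ per coordinate. The posterior is isotropic Gaussian with precision $nL^2+\sum_i(v^T\bX_i)^2\le2nL^2$. Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. So every estimator has $\|\hat\bA^Tv-\theta\|^2\ge c(m-r)/n$ with posterior probability at least $1/2$. The prior probability that $\|\theta\|^2>Lm$ is at most $L^{-3}\le1/4$, and all other values of $\theta$ give models in $\mathcal P(\mu,\rho)$. Since $m-r\ge m/(r+1)$, the result follows.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
The proof uses Lemmas~\ref{lem:first} and~\ref{lem:second} below, which hold under the conditions of either part. We intersect a bounded number of events of probability at least $1-\delta$, and rescale $\delta$ at the end.

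\emph{Step 1: reduction to fixed dimension.} For $i\in\mathcal I_2$ we have the exact identity
\begin{equation}\label{eq:reduced}
y_i=a_0\bX_i+G_0(\tilde\bX_i\otimes\bZ_i)+m^{-1/2}\nu_i,
\end{equation}
where $a_0=m^{-1/2}\hat U^T\bA^T$, $G_0=m^{-1/2}\hat U^T\bD^T$ and $\nu_i=\hat U^T\bE_i$.

For $n\ge C$, the design condition of Lemma~\ref{lem:first} holds with probability at least $1-\delta$, by Chebyshev's inequality. On the event of that lemma, $\|\hat P-P_{\bD}\|_{op}\le C_1n^{-1/2}\le1/2$ and
\begin{equation}\label{eq:decomp}
\frac1m\|(\hat\bA-\bA)^Tv\|^2\le\frac Cn+\|(\hat a-a_0)v\|^2 .
\end{equation}
Assumption~\ref{a3} also gives $\|a_0\|_F\le\sqrt L(\rho+C_1n^{-1/2})$, $\|G_0\|_{op}\le\sqrt L$ and $\|G_0^{-1}\|_{op}\le\sqrt{2L}$. If $\rho\le C_1n^{-1/2}$, then $\|\hat a-a_0\|_F\le Cn^{-1/2}$ and we are done. Otherwise $(a_0,G_0)\in\mathcal A$, which we now assume.

\emph{Step 2: a linear parametrization.} Let $J(x)=(-x,I_p)\otimes I_K$. This matrix has full row rank, and its kernel is $\tilde x\otimes\RR^K$. Regard $w=(w_1,w_2)\in\RR^{r\times p}\times\RR^{r\times r}$ as a vector in $\RR^d$, where $d=r(p+r)$. Define the linear maps
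\[
\beta_x(w_2)=J(x)w_2(\tilde x\otimes I_K),\qquad \Phi_x(w)=\big(J(x)w_1x,\ \beta_x(w_2)\big)\in\RR^{pK\times(K+1)} .
\]
Let $\Gamma_i$ be the positive semidefinite matrix with $w^T\Gamma_iw=\|\Phi_{\bX_i}(w)\tilde\bZ_i\|^2$. Put
\[
S(w)=\sum_{i\in\mathcal I_2}w^T\Gamma_iw,\qquad \hat w=\big(\hat G^{-1}(a_0-\hat a),\ \hat G^{-1}G_0\big).
\]
Assumption~\ref{a2} gives $\EE(\tilde\bZ\tilde\bZ^T\mid\bX)\succeq cI_{K+1}$. Hence
\begin{equation}\label{eq:mom}
\EE(w^T\Gamma_iw\mid\bX_i)\ge c\|\Phi_{\bX_i}(w)\|_F^2,\qquad w^T\Gamma_iw\le\|\Phi_{\bX_i}(w)\|_F^2\|\tilde\bZ_i\|^2 .
\end{equation}
By Lemma~\ref{lem:second}, $S(\hat w)\le\tau:=C/m$ with probability at least $1-\delta$.

\emph{Step 3: from the sample to the population.} We use a standard leave-one-out argument. Let $\Gamma_*$ be the matrix of an independent new unit, and let
\[
\lambda_*=\tr\Big\{\Gamma_*\Big(\Gamma_*+\sum_{i\in\mathcal I_2}\Gamma_i\Big)^{+}\Big\}
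\]
be its leverage. The $|\mathcal I_2|+1$ leverages are exchangeable and sum to at most $d$. So $\EE\lambda_*\le d/(|\mathcal I_2|+1)$. Let $\EE_*$ integrate over the new unit only. By Markov's inequality, $\EE_*\lambda_*\le C/n$ with probability at least $1-\delta$.

Every $w$ satisfies $w^T\Gamma_*w\le\lambda_*\{S(w)+w^T\Gamma_*w\}$. Therefore, whenever $S(w)\le\tau$,
\[
1\wedge\frac{w^T\Gamma_*w}{\tau}\le\frac{2w^T\Gamma_*w}{\tau+w^T\Gamma_*w}\le2\lambda_* .
\]
By \eqref{eq:mom} and the Paley--Zygmund inequality, $w^T\Gamma_*w\ge c\|\Phi_{\bX_*}(w)\|_F^2$ with probability at least $c$ given $\bX_*$. Taking $w=\hat w$, we obtain
\begin{equation}\label{eq:pop}
\EE_*\big[1\wedge m\|J(\bX_*)\hat w_1\bX_*\|^2\big]\le C/n .
\end{equation}

\emph{Step 4: conclusion.} Write $\hat w_1x=\sum_kT_kx\otimes f_k$. Then $J(x)\hat w_1x=\sum_kq_{T_k}(x)\otimes f_k$, and $\|T_k\|_F\le2L^2\rho\le2L^3(\rho\wedge1)$. By \eqref{eq:pop}, each $T_k/(2L^3)$ is feasible in the definition of $\omega_{cn}$. Thus
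\[
\|(\hat a-a_0)v\|^2\le L^2\sum_{k=1}^K\|T_kv\|^2\le C\omega_{cn}(v)^2
\]
for all unit vectors $v$. Substituting this in \eqref{eq:decomp} proves the result.
\end{proof}

In the next lemmas we condition on all the covariates, and write $x_i$ for $\bX_i$. We assume that $\|x_i\|\le L$ and that Assumptions~\ref{a2} and~\ref{a3} hold. The condition $\Cov(\bE)=\sigma^2I_m$ may be dropped if $n\le m$. In either case $\|\Cov(\bE)\|_{op}\le L^2$.

\begin{lemma}\label{lem:first}
Let $n_1=|\mathcal I_1|\ge n/3$ and $n\ge C$, and suppose that $n_1^{-1}\sum_{i\in\mathcal I_1}\tilde x_i\tilde x_i^T\succeq(2L)^{-1}I_{p+1}$. With probability at least $1-\delta$,
\[
\|\hat P-P_{\bD}\|_{op}\le Cn^{-1/2},\qquad \|(\hat\bA_{\rm ols}-\bA)(I_m-\hat P)\|_F^2\le Cm/n .
\]
\end{lemma}

\begin{proof}
Stack the units of $\mathcal I_1$ as rows, so that $\mathsf Y=\mathsf X\bA+\Xi\bD+\mathsf E$, where $\Xi$ has rows $(\tilde x_i\otimes\bZ_i)^T$. Let $\mathsf H$ be the projection onto the orthogonal complement of the columns of $\mathsf X$. Each $\mathcal O_p$ bound below follows from Markov's inequality and is uniform over the model.

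Write $\Xi=\bar\Xi+\mathsf N$ with $\bar\Xi=\EE\Xi$, and put $\Omega=n_1^{-1}\Xi^T\mathsf H\Xi$. The rows of $\mathsf N$ are independent and centered, with bounded fourth moments. So $\mathsf N^T\mathsf H\bar\Xi=\mathcal O_p(\sqrt n)$ and $\mathsf N^T(I-\mathsf H)\mathsf N=\mathcal O_p(1)$. Dropping the term $\bar\Xi^T\mathsf H\bar\Xi\succeq0$, we get
\[
\Omega\succeq\frac1{n_1}\sum_{i\in\mathcal I_1}\tilde x_i\tilde x_i^T\otimes\Cov(\bZ_i)-\mathcal O_p(n^{-1/2})I_r\succeq cI_r
\]
with probability at least $1-\delta$.

Next, $\|\Xi^T\mathsf H\mathsf E\|_F^2=\mathcal O_p(mn)$ and $\|(I-\mathsf H)\mathsf E\|_F^2=\mathcal O_p(m)$. Also
\[
\EE\|n_1^{-1}\mathsf E^T\mathsf E-\Cov(\bE)\|_F^2\le\EE\|\bE\|^4/n_1\le Cm^2/n .
\]
The second moment matrix of the residuals is therefore
\[
n_1^{-1}\mathsf Y^T\mathsf H\mathsf Y=\bD^T\Omega\bD+\sigma^2I_m+\Delta,\qquad\|\Delta\|_{op}=\mathcal O_p(m/\sqrt n).
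\]
For general noise with $n\le m$, set $\sigma=0$ here and absorb $\Cov(\bE)$ into $\Delta$.

We use the Davis--Kahan theorem in the following form \citep[Theorem 2]{yu}. If $M\succeq0$ has rank $r$ and least positive eigenvalue $\lambda$, and $\Delta$ is symmetric, then the projections onto the leading $r$ eigenvectors of $M$ and $M+\Delta$ differ by at most $2\sqrt r\|\Delta\|_{op}/\lambda$ in operator norm. For $M=\bD^T\Omega\bD$ we have $\lambda\ge cm$, which gives the first claim. The second follows from
\[
(\hat\bA_{\rm ols}-\bA)(I_m-\hat P)=\mathsf X^+\Xi\,\bD(P_{\bD}-\hat P)+\mathsf X^+\mathsf E(I_m-\hat P),
\]
since $\|\mathsf X^+\Xi\|_F=\mathcal O_p(1)$ and $\|\mathsf X^+\mathsf E\|_F^2=\mathcal O_p(m/n)$.
\end{proof}

\begin{lemma}\label{lem:second}
Condition also on the units in $\mathcal I_1$, and suppose that $(a_0,G_0)\in\mathcal A$. Then $S(\hat w)\le C/m$ with probability at least $1-\delta$.
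\end{lemma}

\begin{proof}
Put $M_G(x)=G(\tilde x\otimes I_K)$ and $\Lambda_G(x)=\{J(x)G^{-1}\}^+$. The projection onto the orthogonal complement of the columns of $M_G(x)$ is
\[
\Pi_G(x)=I_r-M_G(x)M_G(x)^+=\Lambda_G(x)J(x)G^{-1}.
\]
The matrices $\Lambda_G(x)$ and $M_G(x)^+$ have full rank and are smooth in $(x,G)$. Let $\mathcal M_L=\{G:\|G\|_{op}\vee\|G^{-1}\|_{op}\le L\}$. On the compact set $\{\|x\|\le L\}\times\mathcal M_{2L}$, their singular values lie in $[c,C]$ and their derivatives of any fixed order are bounded.

The criterion in Step 3 of the algorithm is $\sum_i\|\Pi_G(x_i)(y_i-ax_i)\|^2$. By \eqref{eq:reduced},
\[
\Pi_{\hat G}(x_i)(y_i-\hat ax_i)=\Lambda_{\hat G}(x_i)\Phi_{x_i}(\hat w)\tilde\bZ_i+m^{-1/2}\Pi_{\hat G}(x_i)\nu_i .
\]
Write $S=S(\hat w)$. Comparing the criterion at $(\hat a,\hat G)$ and at $(a_0,G_0)$ gives
\begin{equation}\label{eq:basic}
cS\le\frac2{\sqrt m}\Big|\sum_i\nu_i^T\Lambda_{\hat G}(x_i)\Phi_{x_i}(\hat w)\tilde\bZ_i\Big|+\frac1m\Big|\sum_i\nu_i^T\{\Pi_{\hat G}(x_i)-\Pi_{G_0}(x_i)\}\nu_i\Big|+\frac1m .
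\end{equation}

Given the $\bZ_i$, the vectors $(\Phi_{x_i}(w)\tilde\bZ_i)_i$, $w\in\RR^d$, form a fixed subspace of dimension at most $d$. By Lemma~\ref{lem:sup}, the first sum in \eqref{eq:basic} is at most $C\sqrt S$ in absolute value with probability at least $1-\delta$.

For the second sum, suppress $x$ and write $\Pi_G-\Pi_{G_0}=\Pi_G(I-\Pi_{G_0})-\{\Pi_{G_0}(I-\Pi_G)\}^T$, where
\[
\Pi_G(I-\Pi_{G_0})=\Lambda_G\,\beta_x(G^{-1}G_0)\,M_{G_0}^+,\qquad \Pi_{G_0}(I-\Pi_G)=\Lambda_{G_0}\,\beta_x(G_0^{-1}G)\,M_G^+ .
\]
These two matrices have the same Frobenius norm, because the two projections have the same rank. Hence
\[
\|\beta_{x_i}(\hat w_2^{-1})\|_F\asymp b_i:=\|\beta_{x_i}(\hat w_2)\|_F\le C.
\]
Let $\Sigma_\nu=\Cov(\nu_i)$. Apply Lemma~\ref{lem:sup} to each of the two matrices, with the centered variables $\nu_i\nu_i^T-\Sigma_\nu$ and the subspace $\{(\beta_{x_i}(w_2))_i:w_2\in\RR^{r\times r}\}$. With probability at least $1-\delta$, the centered part of the second sum is at most $C(\sum_ib_i^2)^{1/2}$ in absolute value.

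What remains is $\sum_i\tr[\{\Pi_{\hat G}(x_i)-\Pi_{G_0}(x_i)\}\Sigma_\nu]$. This vanishes if $\Sigma_\nu=\sigma^2I_r$, and is at most $C\sum_ib_i$ in absolute value in general.

Since $\|\hat w\|\le C$ and $b_i\le C\wedge\|\Phi_{x_i}(\hat w)\|_F$, Lemma~\ref{lem:weights} gives, with probability at least $1-\delta$,
\[
\Big(\sum_ib_i^2\Big)^{1/2}\le C(\sqrt S+1),\qquad \sum_ib_i\le C(\sqrt{nS}+1).
\]
The second bound is needed only for general noise, where $n\le m$ and so $\sqrt{nS}/m\le\sqrt{S/m}$. In both cases \eqref{eq:basic} becomes $S\le C(\sqrt{S/m}+1/m)$. Hence $S\le C/m$.
\end{proof}

\begin{lemma}\label{lem:sup}
Let $\xi_i$ be independent centered random vectors with $\|\Cov(\xi_i)\|_{op}\le C$. Let $H_i(G)$ be deterministic smooth matrix-valued functions whose partial derivatives of orders $0,\dots,r^2$ have operator norm at most $C$ on $\mathcal M_{2L}$. Let $\mathcal W$ be a fixed linear space of sequences of vectors $h=(h_i)_i$, of dimension at most $d$. With probability at least $1-\delta$,
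\[
\Big|\sum_ih_i^TH_i(G)\xi_i\Big|\le C\Big(\sum_i\|h_i\|^2\Big)^{1/2}\qquad\text{for all }h\in\mathcal W\text{ and }G\in\mathcal M_L .
\]
\end{lemma}

\begin{proof}
For each element $h^{(l)}$ of an orthonormal basis of $\mathcal W$, put $g_l(G)=\sum_i(h_i^{(l)})^TH_i(G)\xi_i$. By independence, $\EE|\partial^\alpha g_l(G)|^2\le C$ for $|\alpha|\le r^2$ and $G\in\mathcal M_{2L}$. The set $\mathcal M_L$ is a compact subset of the interior of $\mathcal M_{2L}\subset\RR^{r^2}$. Sobolev's inequality gives
\[
\EE\sup_{G\in\mathcal M_L}g_l(G)^2\le C\sum_{|\alpha|\le r^2}\int_{\mathcal M_{2L}}\EE|\partial^\alpha g_l(G)|^2\,dG\le C .
\]
Sum over $l$, and apply the Markov and Cauchy--Schwarz inequalities.
\end{proof}

The last lemma adapts the reweighting of leverage scores in \citet{cohen}.

\begin{lemma}\label{lem:weights}
There is a set $\mathcal J\subset\mathcal I_2$ with $|\mathcal J|\le C$ such that, with probability at least $1-\delta$,
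\[
\sum_{i\in\mathcal I_2\setminus\mathcal J}\|\Phi_{x_i}(w)\|_F^2\le C\{S(w)+\|w\|^2/n\}\qquad\text{for all }w\in\RR^d .
\]
\end{lemma}

\begin{proof}
Let $\bar\Gamma_i=\EE\Gamma_i$. For weights $u_i\in(0,1]$, put $\Gamma(u)=n^{-1}I_d+\sum_iu_i\bar\Gamma_i$. Fix $\alpha>0$, and choose the weights to maximize
\[
\alpha\sum_i\log u_i-\log\det\Gamma(u).
\]
The maximum is attained, since the objective tends to $-\infty$ when any weight tends to zero. At the maximum write $\Gamma=\Gamma(u)$ and $\lambda_i=u_i\tr(\Gamma^{-1}\bar\Gamma_i)$. The first-order conditions give $\lambda_i\le\alpha$, with equality if $u_i<1$. Since $\sum_i\lambda_i\le d$, the set $\mathcal J=\{i:u_i<1\}$ has at most $d/\alpha$ elements.

By \eqref{eq:mom}, $\Gamma_i\preceq C\|\tilde\bZ_i\|^2\bar\Gamma_i$. Independence then gives
\[
\EE\Big\|\sum_iu_i\Gamma^{-1/2}(\Gamma_i-\bar\Gamma_i)\Gamma^{-1/2}\Big\|_F^2\le\sum_i\EE\{u_i\tr(\Gamma^{-1}\Gamma_i)\}^2\le C\sum_i\lambda_i^2\le C\alpha d .
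\]
Choose $\alpha$ so that the right side equals $\delta/4$. With probability at least $1-\delta$, we then have $n^{-1}I_d+\sum_iu_i\Gamma_i\succeq\Gamma/2$. It follows that $\|w\|^2/n+S(w)\ge\frac12\sum_{i\notin\mathcal J}w^T\bar\Gamma_iw$ for all $w$. The first inequality in \eqref{eq:mom} gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:N}}

\begin{proof}
Define
\[
\bar\kappa(t)=\min_{\|T\|_F=1}\EE\big[1\wedge t\|q_T(\bX)\|^2\big].
\]
This function is nondecreasing, and multiplying $t$ by a constant changes it by at most a constant factor. By Lemma~\ref{lem:geom} we may replace $\kappa$ with $\bar\kappa$.

Theorem~\ref{thm:rate}(a) gives $N(\epsilon)\ge c\epsilon^{-2}$. Next, fix a large constant $C_2$, and suppose that $C_2\epsilon\le\rho\wedge1$ and $8n\bar\kappa(C_2^2m\epsilon^2)\le1$. Then some $T$ with $\|T\|_F=C_2\epsilon$ is feasible for $\omega_{8n}$. So $\omega_{8n}(e_j)\ge C_2\epsilon/\sqrt p$ for some $j$, and Theorem~\ref{thm:rate}(a) shows that $n$ units do not suffice. Hence $N(\epsilon)\ge c/\bar\kappa(m\epsilon^2)$ for $\epsilon\le c\rho$.

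For the upper bound, apply Theorem~\ref{thm:rate}(b) with $\delta=0.1$ and sum over $v=e_1,\dots,e_p$. It suffices that $n\ge C\epsilon^{-2}$ and that every $T$ feasible for $\omega_{cn}$ has $\|T\|_F\le c_2\epsilon$, for a small constant $c_2$. The latter is automatic if $\epsilon\ge\rho/c_2$. It also holds if $cn\,\bar\kappa(c_2^2m\epsilon^2)>1$, and therefore if $n\ge C/\bar\kappa(m\epsilon^2)$.
\end{proof}

\begin{lemma}\label{lem:geom}
Under Assumption~\ref{a1}, $\kappa(t)\asymp\bar\kappa(t)$ uniformly in $t>0$. If $\mu$ is not supported on a split set, then $\bar\kappa(t)\ge(1\wedge t)\bar\kappa(1)>0$.
\end{lemma}

\begin{proof}
The second claim holds because $\mathcal T=\{0\}$ in that case, as shown in Appendix~\ref{app:id}.

For the first claim, put $\pi_0=\{2L(1+L^2)\}^{-1}$. If a subset $\mathcal B$ of the ball of radius $L$ has $\mu(\mathcal B)\ge1-\pi_0$, then $\Sigma_{\mathcal B}=\EE(\tilde\bX\tilde\bX^T1_{\mathcal B})\succeq(2L)^{-1}I_{p+1}$. By the Cauchy--Binet formula,
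\[
\int_{\mathcal B^{p+1}}\det(\tilde x_0,\dots,\tilde x_p)^2\,d\mu^{p+1}=(p+1)!\det\Sigma_{\mathcal B}\ge c .
\]
So $\mathcal B$ contains points $x_0,\dots,x_p$ for which the matrix $(\tilde x_0,\dots,\tilde x_p)$ and its inverse have norm at most $C$. We call such points a good basis. Both $\kappa(t)$ and $\bar\kappa(t)$ are at most $C(1\wedge t)$. In each direction it therefore suffices to consider competitors whose value is at most $c_0(1\wedge t)$, for a small constant $c_0$.

\emph{The bound $\bar\kappa\le C\kappa$.} Let $F=F_0\cup F_1$ be a split set with $\EE[1\wedge t\dist^2(\bX,F)]\le c_0(1\wedge t)$. Put $\zeta=(c_0/\pi_0)^{1/2}\le1$. By Markov's inequality, $\PP\{\dist(\bX,F)>\zeta\}\le\pi_0$. Hence there is a good basis within distance $\zeta$ of $F$. For small $c_0$, moving its points onto $F$ leaves a good basis.

Let $W_l$ be the span of $\{\tilde x:x\in F_l\}$. Since $\dim W_0+\dim W_1=p+1$, this basis consists of a basis of $W_0$ and a basis of $W_1$. The projection onto $W_1$ along $W_0$ is thus well defined and has norm at most $C$. It annihilates $\tilde e_0$, so it equals $(0,T)$ for a matrix with $1\le\|T\|_F\le C$.

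The map $q_T$ vanishes on $F$ and is $C$-Lipschitz on the ball of radius $2L$. Since $0\in F$, that ball contains the point of $F$ nearest to $\bX$. Therefore $\|q_T(\bX)\|\le C\dist(\bX,F)$, and normalizing $T$ proves the bound.

\emph{The bound $\kappa\le C\bar\kappa$.} Let $\|T\|_F=1$ and $h=\EE[1\wedge t\|q_T(\bX)\|^2]\le c_0(1\wedge t)$. Put $\zeta^2=h/(\pi_0t)$. Then $\zeta^2\le c_0/\pi_0$, $t\zeta^2\le1$ and $\PP\{\|q_T(\bX)\|>\zeta\}\le\pi_0$. Take a good basis with $\|q_T(x_j)\|\le\zeta$ for all $j$.

The coordinates of $\tilde e_0$ in this basis sum to one, so one of them is at least $1/(p+1)$. Replacing the corresponding point by the origin leaves a good basis. As $q_T(0)=0$, we may assume that $x_0=0$.

Let $T'$ be the square matrix with eigenvectors $\tilde x_j$ and eigenvalues $\lambda_j=\ell^Tx_j$. By \eqref{eq:q}, $\|T'-(0,T)\|_F\le C\zeta$, which is at most $1/2$ for small $c_0$. So $\max_j|\lambda_j|\ge c$, while $\lambda_0=0$. Cutting at the largest gap divides the eigenvalues into two nonempty groups at distance at least $c/p$. The affine hulls of the two groups of points form a split set $F$.

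For $\|x\|\le L$, write $\tilde x=\sum_j\alpha_j\tilde x_j$, so that $\sum_j\alpha_j=1$. Then
\[
\Big\|\sum_j\alpha_j(\lambda_j-\ell^Tx)\tilde x_j\Big\|=\|T'\tilde x-(\ell^Tx)\tilde x\|\le\|q_T(x)\|+C\zeta .
\]
The number $\ell^Tx$ is at distance at least $c/(2p)$ from one of the two groups. The coefficients in that group satisfy $\sum|\alpha_j|\le C\{\|q_T(x)\|+\zeta\}$. Transferring them to one point of the other group produces a point of $F$. Hence $\dist(x,F)\le C\{\|q_T(x)\|+\zeta\}$, and $\kappa(t)\le C(h+t\zeta^2)\le Ch$.
\end{proof}

\section{Proof of Theorem \ref{thm:trees}}

Write $\alpha_j(x)=e_j^Tx$ for $j\ge1$ and $\alpha_0=1-\sum_{j\ge1}\alpha_j$, so that $\tilde x=\sum_j\alpha_j(x)\tilde e_j$. Let $z=(z_1,\dots,z_b)$ be the hidden variables of the bridging units. For real affine functions $\gamma_1,\dots,\gamma_p$ on $\RR^K$, with $\gamma_0=0$, define the linear map
\[
R(z)\gamma=\big(\gamma_{j_i}(z_i)-\gamma_{k_i}(z_i)\big)_{i=1}^b .
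\]
We identify an affine function with its vector of $K+1$ coefficients. The rank of $R(z)$ is described in Lemma~\ref{lem:rank} below.

\begin{proof}[Proof of (a)]
Lemmas~\ref{lem:first} and~\ref{lem:second} apply to fixed designs. As $\rho$ is fixed, Step 1 of Appendix~\ref{app:rate} gives $(a_0,G_0)\in\mathcal A$ for $n\ge C$. With probability at least $1-\delta$, we thus have \eqref{eq:decomp} and $S=S(\hat w)\le C/m$. It remains to prove $\|\hat w_1\|_F^2\le CS$.

Put $W_j=(\hat w_1e_j,\ \hat w_2(\tilde e_j\otimes I_K))$, so that $\Phi_x(\hat w)=J(x)\sum_j\alpha_j(x)W_j$. Let $g_j\in\RR^{K\times(K+1)}$ consist of the first $K$ rows of $W_j$. With probability at least $1-\delta$, the matrices $\tilde\bZ_i\tilde\bZ_i^T$ of the units of each arm in $\mathcal I_2$ sum to at least $cI_{K+1}$. On this event,
\[
\|W_j-\tilde e_j\otimes g_j\|_F=\|J(e_j)W_j\|_F\le C\sqrt S,\qquad j=0,\dots,p .
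\]
Since $J(x)(\tilde e_j\otimes g)=(e_j-x)\otimes g$, the $i$th bridging unit satisfies
\[
J(x_i)\sum_j\alpha_j(x_i)\,\tilde e_j\otimes g_j=t_i(1-t_i)\,(e_{j_i}-e_{k_i})\otimes(g_{j_i}-g_{k_i}).
\]
With probability at least $1-\delta$ we have $\|z\|\le C$. Then $\|(g_{j_i}-g_{k_i})\tilde z_i\|\le C\sqrt S$ for all $i$.

By Lemma~\ref{lem:rank}, the least singular value of $R(z)$ is positive almost everywhere. The volume of the part of $\{\|z\|\le C\}$ on which it is below $c$ therefore tends to zero with $c$. The density of $z$ is at most $L^b$, so this singular value is at least $c$ outside a further event of probability at most $\delta$.

Apply this to each row of the matrices $g_j-g_0$. We get $\|g_j-g_0\|_F\le C\sqrt S$ for all $j$. The first column of $g_0$ is zero because $e_0=0$. Hence $\hat w_1e_j$, the first column of $W_j$, has norm at most $C\sqrt S$. Rescaling $\delta$ gives the upper bound.

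For optimality, the lower bound $c/n$ in Appendix~\ref{app:rate} applies unchanged. For the bound $c/m$, use the two Gaussian models there with $T=cm^{-1/2}\tilde e_1e_1^T$. The map $q_T$ vanishes on every arm, so $m\sum_i\|q_T(x_i)\|^2\le1/8$ for small $c$. By \eqref{eq:aff}, the affinity of the two samples is again at least $7/8$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $U_0,\dots,U_p\in\RR^{m\times K}$ have jointly orthonormal columns. Let $\phi_j(y)=\vartheta_j+H_jy$ be invertible affine maps of $\RR^K$, where $\phi_0$ is the identity. Consider
\begin{equation}\label{eq:arms}
\bY=\sqrt m\sum_{j=0}^p\alpha_j(\bX)U_j\phi_j(\bZ)+\bE,\qquad\bE\sim N(0,I_m).
\end{equation}
This is model \eqref{eq:model} with $\bA^Te_j=\sqrt mU_j\vartheta_j$, $\bB^T=\sqrt mU_0$ and $\bC_j^T=\sqrt m(U_jH_j-U_0)$. In arm $j$, let $\phi_j(\bZ)\sim N(0,I_K)$. For the bridging units, let $\bZ\sim N(0,I_K)$. Draw $\phi=(\phi_1,\dots,\phi_p)$ uniformly from an open neighborhood of the identity maps, small enough for all the models to lie in $\mathcal P_{\mathcal G}$.

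The law of the data from the arms does not depend on $\phi$. The bridging units reveal at most
\[
\Psi(\phi,z)=\big(\phi_{j_i}(z_i),\ \phi_{k_i}(z_i)\big)_{i=1}^b .
\]
So the data are independent of $\vartheta=(\vartheta_1,\dots,\vartheta_p)$ given $\Psi$, and the law of $(\vartheta,\Psi)$ does not involve $n$ or $m$.

It suffices to show that $\vartheta$ is not almost surely a function of $\Psi$. Indeed, two conditionally independent draws of $\vartheta$ given $\Psi$ are then more than $2c$ apart with probability at least $2c$, for some $c>0$. Any estimator of $\vartheta$ thus errs by more than $c$ with probability at least $c$. This applies in particular to $\hat\vartheta_j=m^{-1/2}U_j^T\hat\bA^Te_j$, whose squared error is at most $m^{-1}\|\hat\bA-\bA\|_F^2$.

Write a tangent vector at $(\phi,z)$ as $(\dot\phi,\dot z)$, with $\dot\phi_j=H_j\gamma_j$ for affine maps $\gamma_j:\RR^K\to\RR^K$ and $\gamma_0=0$. The derivative of $\phi_j(z_i)$ is $H_j\{\gamma_j(z_i)+\dot z_i\}$. So the kernel of $d\Psi$ is given by
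\[
\gamma_{j_i}(z_i)=\gamma_{k_i}(z_i)=-\dot z_i,\qquad i=1,\dots,b .
\]
It has dimension $K\dim\ker R(z)$. The derivative of $\vartheta_j$ is $H_j\gamma_j(0)$.

Choose $z$ at which $R(z)$ has maximal rank. By Lemma~\ref{lem:rank}, the kernel of $d\Psi$ contains an element with $\gamma\ne0$. Pick $j$ and $y$ with $\gamma_j(y)\neq0$. Replace every $z_i$ by $z_i-y$, and $\gamma$ by $\gamma(\cdot+y)$. This preserves the rank of $R(z)$, and gives a kernel vector along which $\vartheta$ has nonzero derivative.

Near this point $\Psi$ has constant rank. By the constant rank theorem, there is a coordinate box in which $\Psi$ does not depend on the last coordinate, while some entry of $\vartheta$ is strictly monotone in it. The density of $(\phi,z)$ is positive on the box. By Fubini's theorem, $\vartheta$ cannot equal a function of $\Psi$ almost everywhere there.
\end{proof}

\begin{proof}[Proof of (c)]
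A spanning tree on two vertices is a single edge, which gives the first claim. For the second we may assume $b=K$, since an estimator can ignore extra units. We use a reflection, as in the connectivity condition of \citet{hendrickson} for unique graph realization.

In \eqref{eq:arms}, take $\phi_1(y)=O^T(y-\psi)$ and $\bZ\mid X\sim N(X\psi,I_K)$. Let $O$ be uniform on the orthogonal group, and let $\psi$ be independent of it and uniform on a small ball about the origin. The law of the data from the arms is again free of the parameters. Now $\vartheta=-O^T\psi$ and $\Psi=(z_i,O^T(z_i-\psi))_{i=1}^K$.

Almost surely, $z_1,\dots,z_K$ span an affine hyperplane that misses the origin. Let $y\mapsto Hy+h$ be the reflection in it, so that $h\neq0$ and $Hz_i+h=z_i$. The map
\[
(O,\psi,z)\longmapsto(HO,\ H\psi+h,\ z)
\]
preserves the product of Haar and Lebesgue measures. It fixes $\Psi$ and moves $\vartheta$ by the distance $\|h\|$. There is a set of positive measure on which both $\psi$ and $H\psi+h$ lie in the ball. On this set the joint density is positive at both the point and its image. Hence $\vartheta$ is not almost surely a function of $\Psi$, and we conclude as in (b).
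\end{proof}

The following fact is known from rigidity theory \citep{tay,whiteley}. We include its short proof.

\begin{lemma}\label{lem:rank}
If $\mathcal G$ contains $K+1$ edge-disjoint spanning trees, then $R(z)$ is injective for almost every $z$. Otherwise it is injective for no $z$.
\end{lemma}

\begin{proof}
Given such trees, numbered $l=0,\dots,K$, put $z_i=f_l$ on the edges of tree $l$. Then $R(z)\gamma=0$ forces $\gamma_j(f_l)=\gamma_0(f_l)=0$ for all $j$ and $l$, so $\gamma=0$. The polynomial $\det\{R(z)^TR(z)\}$ is therefore not identically zero.

Conversely, $R(z)$ has rows $\tilde z_i^T\otimes(e_{j_i}-e_{k_i})^T$. If it is injective, it has a nonzero minor of order $p(K+1)$. Expand this minor along its $K+1$ blocks of $p$ columns. Some term of the expansion is nonzero. That term gives $K+1$ disjoint sets of $p$ edges, in each of which the vectors $e_{j_i}-e_{k_i}$ are linearly independent. Each set is acyclic, and is therefore a spanning tree.
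\end{proof}

\end{document}
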